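# 'Imitate Best' vs 'Imitate with Handicaps': The Optimal Speed of Improving Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals in an infinite population face a multi-armed bandit and learn from a sample of other individuals' payoffs. Schlag (1996) showed that 'imitate the best' raises the average payoff under idiosyncratic noise for every sample size, but can eliminate the efficient action under general noise.

We construct a rule, *'imitate with handicaps'*, with the same guarantee under idiosyncratic noise. In every bandit with finite expected payoffs it also leads the entire population to the efficient actions once the sample is large enough.

For two actions and idiosyncratic noise with finite Fisher information we determine the highest speed that an improving rule can reach in large samples, including the constant. Our rule reaches it without knowing the noise distribution. With more actions the rule is asymptotically undominated, and no rule is asymptotically dominant.

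## 1 Introduction

In this paper we ask how fast a population can learn by imitation if its average payoff must never fall. Individuals repeatedly choose among finitely many actions with unknown payoff distributions. Before revising her action, an individual sees the last action and payoff of $N$ others, along with her own. She remembers nothing else and does not know how popular the actions are in the population.

Our starting point is Schlag [14]. He calls noise *idiosyncratic* if the payoff distributions are translates of one another. A rule is *idiosyncratic strictly improving* if, under any such noise, it raises the average payoff whenever actions with different expected payoffs are in use. His main theorem ([14], Theorem 7) says that *'imitate the best'* has this property for every sample size. Under general noise this rule can drive out the efficient action ([14], Corollary 10). The rule *'imitate the best average'*, studied by Ellison and Fudenberg [5], brings the population close to the efficient action in any two-armed bandit when samples are large. It typically does not get all the way there, even under idiosyncratic noise ([14], Theorems 14 and 16). As to speed, no idiosyncratic improving rule dominates all others when $N=1$ ([14], Theorem 5).

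For payoffs in a known interval, Schlag selects optimal improving rules for one observation [15] and for two [16]. Hofbauer and Schlag [8] give an improving rule for each $N$, whose speed stays bounded as $N$ grows. Oyarzun and Ruf [13] study imitation that favors stochastically dominant actions. We know of no earlier result on the best speed that improving rules can reach in large samples.

We present a rule, *'imitate with handicaps'*, with three properties.

1. It is idiosyncratic strictly improving for every sample size and every number of actions (Theorem 4).
2. In every bandit with finite expected payoffs it is strictly payoff increasing for all large samples. Inefficient actions then vanish completely (Theorem 4).
3. It is asymptotically the fastest improving rule for two actions. Suppose that the noise has finite Fisher information $I$, and that the better action has share $x$ and payoff advantage $d$. A revising individual then chooses the better action with probability approximately
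$$\Phi\Big(\Phi^{-1}(x)+d\sqrt{NI\,x(1-x)}\Big),$$
where $\Phi$ is the standard normal distribution function. No idiosyncratic improving rule, even one designed for this noise, gains more than $1+o(1)$ times as much. This holds uniformly over bounded expected payoffs and over states bounded away from the boundary (Theorem 8).

When $d$ is of order $N^{-1/2}$, the gain of 'imitate the best' is a vanishing fraction of this optimum (Theorem 5). With three or more actions our rule is asymptotically undominated, and a dominant rule does not exist (Theorem 10). We also find the optimal speed for two actions in the bounded-payoff setting of [8], [15] and [16] (Proposition 11).

Several ingredients are borrowed. The updating step in Section 3.1 is a variant of the rule of Cross [3] (see also Börgers, Morales and Sarin [2]). The handicaps come from inverting choice probabilities, as in Hotz and Miller [9]. Tests that adapt to unknown noise go back to Hájek [6] (see also Ducharme and Ledwina [4]). We use sample splitting as in Bickel [1], and the variational description of Fisher information due to Huber [10]. Tracking a Gaussian decision with a martingale is Lindeberg's method in the form given by Shafer and Vovk [17]. Martinez-Taboada and Ramdas [11] use such tracking to obtain valid and efficient tests for a bounded mean (see [19] for tests of exact size). Hirano and Porter [7] compare treatment rules on the scale $N^{-1/2}$.

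The obstacle to combining these tools is that the efficient way to score payoffs has to be estimated and need not be increasing. It can therefore favor the worse action, whereas an improving rule may not lose anything, in any idiosyncratic bandit, however small the payoff difference. We overcome this by bounding the loss from a wrong score by a small multiple of the gain from a safe one.

## 2 The Setting

We use the model of [14]. The set of actions is $A=\{1,..,K\}$, $K\ge2$. A *bandit* assigns to each action $i$ a payoff distribution $P_i$ on $\mathbb R$ with finite mean $\pi_i$. Variances may be infinite. Actions that maximize $\pi_i$ are *efficient*. The bandit is *idiosyncratic* if there is a random variable $Z$, the noise, such that $P_i$ is the law of $\pi_i+Z$ for each $i$.

A *state* $x\in\Delta(A)$ lists the population shares of the actions, and $\Delta^\circ(A)$ is the set of interior states. Put $n=N+1$. Counting her own experience, a revising individual sees $n$ independent pairs $(a_l,u_l)$, where $a_l$ has distribution $x$ and $u_l$ is drawn from $P_{a_l}$. A *rule* is a measurable map $F:(A\times\mathbb R)^n\to\Delta(A)$. Let $q(F,x)$ be its expected value, which is a polynomial in $x$. In each round a fraction $\alpha\in(0,1]$ revises, so $x^{t+1}=(1-\alpha)x^t+\alpha q(F,x^t)$. The average payoff changes by
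$$EIP(F,x)=\alpha\sum_i\pi_i\,\big(q_i(F,x)-x_i\big).$$

In a given bandit, $F$ is *payoff increasing* if $EIP(F,x)\ge0$ for all $x$. It is *strictly payoff increasing* if, in addition, $EIP(F,x)>0$ whenever $x_ix_j>0$ for some $i,j$ with $\pi_i\neq\pi_j$. A rule is *idiosyncratic (strictly) improving* if it is (strictly) payoff increasing in every idiosyncratic bandit. 'Imitate the best', $F_{IB}$, chooses an action with the highest observed payoff. 'Imitate the best average', $F_{BA}$, chooses one with the highest observed average.

Let $m_i$ be the number of observations of action $i$, and let $\hat x_i=m_i/n$. Throughout,
$$\lambda=\ln n,\qquad \delta=1/\lambda,\qquad \kappa=n^{-1/5}.$$
We write $\tilde O(b)$ for a quantity bounded in absolute value by $C\lambda^Cb$, where $C$ is a constant. Vectors carry the maximum norm, $e_i$ is the $i$-th unit vector and $\mathbf 1=(1,..,1)$. Finally, $\|P-P'\|$ is the supremum distance between distribution functions. For smooth $g$ with compact support, integration by parts gives
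$$\Big|\int g\,dP-\int g\,dP'\Big|\le\|P-P'\|\int|g'(u)|\,du. \tag{1}$$

## 3 Arbitrary Samples

### 3.1 'Iterated Proportional Imitation'

Our rules start from the sample frequencies and move probability between actions in steps, each step using fresh payoffs. In this subsection all expectations are conditional on the observed actions, and only observed actions are considered.

A *transfer procedure* uses a bounded function $g$, called the *score*, and $T$ disjoint nonempty batches of observations of each action. The batches are chosen without looking at payoffs. Let $v_{k,i}$ be the average score in the $k$-th batch of action $i$. Put $y_0=\hat x$ and
$$y_{k,i}=y_{k-1,i}+\sum_{j\ne i}w_{k,ij}\,(v_{k,i}-v_{k,j}),\qquad k=1,..,T. \tag{2}$$
The *rates* $w_{k,ij}=w_{k,ji}\ge0$ are bounded, depend on the batches only through $v_1,..,v_{k-1}$, and must keep $y_k$ in $\Delta(A)$. The new action is drawn from $y_T$. We write $p_i=\int g\,dP_i$.

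**Lemma 1** *In a transfer procedure,*
$$Ey_{T,i}-\hat x_i=\sum_{j\neq i}(p_i-p_j)\,E\sum_{k=1}^Tw_{k,ij}.$$

**Proof.** The vector $v_k$ has mean $p$ and is independent of the rates of step $k$. Take expectations in (2) and sum over $k$. ■

We call the $j$-th term the *flow from $j$ to $i$*. It changes sign when $i$ and $j$ are exchanged. If the score and the rates also depend on observations outside the batches, the lemma holds conditionally on those.

*'Iterated proportional imitation'* is the following transfer procedure. Batches have size one, and $T$ is the largest number of batches that the available observations allow. The score and the rates are
$$\chi(u)=\frac{u}{2(\lambda+|u|)},\qquad w_{k,ij}=\frac{y_{k-1,i}\,y_{k-1,j}}{2\sqrt T}.$$
We *restrict* the procedure to a set $B$ of actions by setting $w_{k,ij}=0$ unless $i,j\in B$.

**Lemma 2** *Consider iterated proportional imitation restricted to $B$, with any score taking values in $[-\frac12,\frac12]$. Let $\mu=\sum_{i\in B}\hat x_i$. Then $y_k\in\Delta(A)$ for all $k$, and for $i,j\in B$,*
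$$Ey_{T,j}\le\frac{2}{\hat x_i}\exp\Big(-\tfrac12\mu\sqrt T\,(p_i-p_j)\Big).$$

**Proof.** Let $\eta=1/(2\sqrt T)$. The total weight of $B$ stays equal to $\mu$. For $i\in B$ we have $y_{k,i}=y_{k-1,i}(1+d_{k,i})$, where $|d_{k,i}|\le\eta\le\frac12$ and $d_{k,i}-d_{k,j}=\eta\mu(v_{k,i}-v_{k,j})$. Hence weights remain positive. Since $d-d^2\le\ln(1+d)\le d$ for $|d|\le\frac12$,
$$y_{T,j}\le\frac{y_{T,j}}{y_{T,i}}\le\frac1{\hat x_i}\exp\Big(T\eta^2-\eta\mu\sum_k(v_{k,i}-v_{k,j})\Big).$$
The summands are independent and lie in $[-1,1]$. By Hoeffding's lemma, the expectation of the exponential is at most $\exp\big(\frac32T\eta^2-\eta\mu T(p_i-p_j)\big)$. Finally, $e^{3/8}<2$. ■

### 3.2 'Imitate with Handicaps'

'Imitate the best average' moves the population even when all actions are equally good ([14], Theorem 12). We first remove this defect in a Gaussian model, by adding a handicap to each average.

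For $x\in\Delta^\circ(A)$ let $W_1,..,W_K$ be independent normal variables with means $0$ and variances $1/x_i$. For $z\in\mathbb R^K$ let $\mathrm{best}(z)=e_i$, where $i$ is the first index that maximizes $z_i$. Define
$$Q(z,x)=E\,\mathrm{best}(z+W),\qquad \rho_{ij}=-\partial Q_i/\partial z_j\quad(i\ne j).$$

**Lemma 3** *(i) Each partial derivative of $Q$ in $z$, of any order, is bounded uniformly in $(z,x)$. Moreover $\rho_{ij}=\rho_{ji}\in(0,1)$, and $(D_zQ\,v)_i=\sum_{j\ne i}\rho_{ij}(v_i-v_j)$ for $v\in\mathbb R^K$.*

*(ii) There is a unique vector of handicaps $c(x)$ with $\sum_ic_i(x)=0$ and $Q(c(x),x)=x$. It is continuous in $x$.*

**Proof.** The bounds follow from
$$Q_i(z,x)=E\prod_{j\ne i}\Phi\big(\sqrt{x_j}\,(z_i+W_i-z_j)\big).$$
Symmetry holds because $Q$ is the gradient of $z\mapsto E\max_i(z_i+W_i)$. The formula for $D_zQ$ holds because $Q$ is unchanged when a multiple of $\mathbf 1$ is added to $z$.

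By (i), the function $E\max_i(z_i+W_i)-x\cdot z$ has a positive definite Hessian on the hyperplane $\sum z_i=0$. It is at least $\max_iz_i-x\cdot z$, which tends to infinity with $|z|$ on that hyperplane. It therefore has a unique critical point there. At this point $Q-x$ is a multiple of $\mathbf 1$ whose coordinates sum to zero, so $Q=x$. Continuity follows from the implicit function theorem. ■

Fix a sequence of smooth functions with compact support that is dense, in the supremum norm, among the continuous functions with compact support. Let $\Psi_n$ consist of those $\psi$ among its first $\lfloor\lambda\rfloor$ members that vanish outside $[-\lambda,\lambda]$ and satisfy $|\psi|,|\psi'|,|\psi''|\le\lambda$. The rule *'imitate with handicaps'*, denoted by $F_{IH}$, has three steps. The number $n_0$ is specified below.

**Step 1.** If $n<n_0$, or if $\hat x_i<\delta$ for some $i\in A$, apply iterated proportional imitation to the whole sample and stop.

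**Step 2.** Set aside the first $r=\lceil\sqrt n\rceil$ observations of each action. We call them the *pilot*, and denote their empirical distributions by $\hat P_i$. A function $\psi\in\Psi_n$ is a *candidate* if its standard deviation $\mathrm{sd}(\psi)$ under $\hat P_1$ is at least $\delta$. Its *sensitivity* is $\int\psi'\,d\hat P_1/\mathrm{sd}(\psi)$. The pilot *passes* if $\|\hat P_i-\hat P_1\|\le3\kappa$ for all $i$ and some candidate has sensitivity at least $\delta$. In that case let $S$ be the largest sensitivity, and let $g=\psi/\mathrm{sd}(\psi)$ for the first candidate that attains it.

**Step 3.** Use only the remaining observations, keeping $y_0=\hat x$. If the pilot does not pass, apply iterated proportional imitation. If it passes, do so with probability $\delta$, and otherwise apply the tracking procedure defined next.

The *tracking procedure* is the transfer procedure with score $g$ and $T=\lfloor n^{3/4}\rfloor$ batches per action, of sizes $b_i=\lfloor(m_i-r)/T\rfloor$. Put
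$$\tau_k=1+\delta-\frac kT,\qquad z_k=\sqrt{1+\delta}\;c(\hat x)+\frac{\sqrt n}{T}(v_1+..+v_k).$$
As long as $\min_iy_{k-1,i}\ge\delta^2/2$, the rates are
$$w_{k,ij}=\frac{(1-\delta)\sqrt n}{T\sqrt{\tau_{k-1}}}\;\rho_{ij}\Big(\frac{z_{k-1}}{\sqrt{\tau_{k-1}}},\hat x\Big).$$
Otherwise they are zero.

By construction $g$ vanishes outside $[-\lambda,\lambda]$, and
$$|g|,|g'|,|g''|\le\lambda^2,\qquad w_{k,ij}\le\sqrt{n\lambda}/T. \tag{3}$$
We choose $n_0\ge3$, depending only on $K$, such that for all $n\ge n_0$ and $T=\lfloor n^{3/4}\rfloor$,
$$\delta n\ge r+T,\qquad \frac{2K\lambda^2\sqrt{n\lambda}}{T}\le\frac{\delta^2}2,\qquad 8\kappa\lambda^3<\delta,\qquad 16K\lambda^3\sqrt{n\lambda}\;e^{-2n^{1/10}}<\frac{\delta^3}{2\sqrt n}. \tag{4}$$
The first inequality makes the batches nonempty. The second bounds each step of the tracking procedure by $\delta^2/2$, so that $y_k\in\Delta(A)$. Thus $F_{IH}$ is well defined. It chooses only actions that were observed.

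**Theorem 4** *(i) 'Imitate with handicaps' is idiosyncratic strictly improving for every sample size $N\ge1$.*

*(ii) For every bandit there is $N_0$ such that the rule is strictly payoff increasing in this bandit for all $N\ge N_0$.*

*(iii) In both cases the total share of the efficient actions converges to one over time, provided that it is initially positive.*

*(iv) In every bandit and every interior state, the probability that a revising individual chooses an efficient action tends to one as $N\to\infty$.*

**Proof.** Condition on the observed actions. Let $\Gamma_{ij}$ be the flow from $j$ to $i$, averaged over the pilot and the randomization in Step 3. Put $\Gamma_{ij}=0$ if $i$ or $j$ is not observed. We will show, in the situations of (i) and (ii), that
$$\Gamma_{ij}>0\quad\text{whenever $i$ and $j$ are observed and }\pi_i>\pi_j. \tag{5}$$
This proves (i) and (ii), because Lemma 1 gives
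$$EIP(F_{IH},x)=\alpha\sum_{i,j:\ \pi_i>\pi_j}(\pi_i-\pi_j)\,E\Gamma_{ij}.$$

Fix a pair as in (5) and let $D=\int\chi\,dP_i-\int\chi\,dP_j$. In an idiosyncratic bandit $D>0$, as $\chi$ is strictly increasing. In a general bandit $2\lambda D\to\pi_i-\pi_j$ by dominated convergence, so $D\ge(\pi_i-\pi_j)/(4\lambda)$ for large $n$. This gives (5) if the rule stops at Step 1.

Suppose that it does not. Whatever the pilot, iterated proportional imitation is used with probability at least $\delta$, and its first rate is at least $\delta^2/(2\sqrt n)$. Its contribution to $\Gamma_{ij}$ is therefore at least
$$\frac{\delta^3}{2\sqrt n}\,D. \tag{6}$$
It remains to bound the loss from tracking. Let $\mathcal E$ be the event that $\|\hat P_a-P_a\|\le\kappa$ for all $a\in A$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart [12]) states that $\Pr(\|\hat P_a-P_a\|>\kappa)\le2e^{-2r\kappa^2}$ for any $P_a$. Hence
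$$\Pr(\mathcal E^c)\le2Ke^{-2n^{1/10}}. \tag{7}$$
If $\mathcal E$ occurs and the pilot passes, then
$$\|P_a-\hat P_1\|\le4\kappa\quad\text{for all }a\in A. \tag{8}$$

Consider first an idiosyncratic bandit. Given the pilot, put $p(\theta)=Eg(\theta+Z)$. If $\min_a\pi_a\le\theta\le\max_a\pi_a$, the distribution function of $\theta+Z$ lies between those of two of the $P_a$. Under (8) it is thus within $4\kappa$ of that of $\hat P_1$. Applying (1) to $g'$ yields
$$|p'(\theta)-S|\le8\kappa\lambda^3\quad\text{for }\min_a\pi_a\le\theta\le\max_a\pi_a. \tag{9}$$
Since $S\ge\delta$, (4) shows that $p$ is increasing on this interval. So on $\mathcal E$ the flow from $j$ to $i$ under tracking is nonnegative.

Outside $\mathcal E$ this flow may be negative, but it can be compared with $D$. On $[-\lambda,\lambda]$ we have $\chi'\ge1/(8\lambda)$, so $|g'|\le8\lambda^3\chi'$ everywhere. Consequently
$$|p(\pi_i)-p(\pi_j)|\le E\int_{\pi_j+Z}^{\pi_i+Z}|g'(u)|\,du\le8\lambda^3D.$$
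Together with (3), (6) and (7) this gives
$$\Gamma_{ij}\ge D\Big[\frac{\delta^3}{2\sqrt n}-16K\lambda^3\sqrt{n\lambda}\;e^{-2n^{1/10}}\Big],$$
which is positive by (4).

Now consider a general bandit. As $P_i\neq P_j$, (8) is impossible for large $n$. Tracking is then used only outside $\mathcal E$, and
$$\Gamma_{ij}\ge\frac{\delta^3(\pi_i-\pi_j)}{8\lambda\sqrt n}-4K\lambda^2\sqrt{n\lambda}\;e^{-2n^{1/10}}.$$
This is positive for all $n$ beyond a threshold that depends only on the bandit. Thus (5) holds.

For (iii), note that flows among efficient actions cancel. By (5), their total share increases strictly whenever it lies in $(0,1)$. The increase is continuous in $x$, so it is bounded away from zero on the set of states where this share lies in a given compact subinterval of $(0,1)$. The share therefore tends to one.

For (iv) we may assume that some action is inefficient. With probability tending to one, $\hat x_a\ge x_a/2$ for all $a$, the event $\mathcal E$ occurs, and the pilot does not pass. Iterated proportional imitation is then used with $T$ of order $n$. The claim follows from Lemma 2, since $\sqrt n/\lambda\to\infty$. ■

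The threshold in (ii) has to depend on the bandit, whatever the rule. For fixed $N$, adding a very rare and very large loss to the better of two actions reverses their ranking while changing $q$ arbitrarily little.

## 4 Large Samples

We now turn to speed. Call the noise *regular* if it has an absolutely continuous density $f$ whose Fisher information $I=E\ell(Z)^2$ is finite, where $\ell=-f'/f$. Normal, logistic and Laplace noise are regular, and so are finite mixtures of normal distributions. We do not assume symmetry or unimodality. For regular noise, $I>0$, $E\ell(Z)=0$ and $\sup f\le\int|f'|\le\sqrt I$. For smooth $g$ with compact support,
$$Eg'(\theta+Z)=\mathrm{Cov}\big(g(\theta+Z),\ell(Z)\big). \tag{10}$$

In an interior state $x$ define
$$W_{n,i}=\frac1{x_i\sqrt{nI}}\sum_{l:\,a_l=i}\ell(u_l-\pi_i).$$
The law of $W_n$ does not depend on $\pi$. By the central limit theorem it converges to the law of $W$, also along a sequence of states that converges to $x$.

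By Theorem 4(iv), a fixed payoff difference is detected almost without error in large samples. The differences that remain difficult are of the form
$$\pi=\theta\mathbf 1+h/\sqrt n,\qquad\theta\in\mathbb R,\ h\in\mathbb R^K. \tag{11}$$
We use the following standard consequence of local asymptotic normality of regular location families and Le Cam's third lemma (van der Vaart [18], Chapters 6 and 7). Fix $\theta$ and $x$. If $Y_n$ are uniformly bounded functions of the sample and $(Y_n,W_n)$ converges in law to $(Y,W)$ when $h=0$, then for every $h$, under (11),
$$EY_n\to E\big[YL_h(W)\big],\qquad L_h(W)=\exp\sum_ix_i\Big(\sqrt I\,h_iW_i-\tfrac12Ih_i^2\Big). \tag{12}$$

### 4.1 The Three Rules Compared

**Theorem 5** *Let the noise be regular, let $x\in\Delta^\circ(A)$, and let $\pi$ be given by (11). As $N\to\infty$,*
$$q(F_{IH},x)\to Q\big(c(x)+\sqrt I\,h,\,x\big)\qquad\text{and}\qquad q(F_{IB},x)\to x.$$
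*If the noise has finite variance $\sigma^2$, then $q(F_{BA},x)\to Q(h/\sigma,x)$.*

By Lemma 3, $h\cdot\big(Q(c(x)+\sqrt Ih,x)-x\big)>0$ unless $h$ is a multiple of $\mathbf 1$. For all other $h$ we therefore have $EIP(F_{IB},x)/EIP(F_{IH},x)\to0$.

The proof rests on two lemmas. If $\mathcal E$ occurs and the pilot passes, then (1), (3) and (8) show that the score $g$ satisfies
$$p_i-p_1=\tilde O(\kappa),\qquad \mathrm{Var}_{P_i}(g)=1+\tilde O(\kappa)\qquad\text{for all }i. \tag{13}$$

**Lemma 6** *Condition on actions with $\min_i\hat x_i\ge\delta$ and on a passing pilot for which (13) holds. Except with probability $\tilde O(n^{-3/20})$, the tracking procedure ends with*
$$\big|y_T-Q(z_T/\sqrt\delta,\hat x)\big|\le2\delta.$$

**Proof.** Let $R(\tau,z)=Q(z/\sqrt\tau,\hat x)$. This is the expectation of $\mathrm{best}(z+\sqrt\tau\,W)$ when $W_i$ has variance $1/\hat x_i$. It therefore solves the heat equation
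$$\partial_\tau R=\frac12\sum_i\frac1{\hat x_i}\,\partial_i^2R. \tag{14}$$
By Lemma 3 and (14), all derivatives of $R$ in $(\tau,z)$ of order at most three are $\tilde O(1)$ for $\tau\ge\delta$. Also $R(\tau_0,z_0)=\hat x$. Define the tracking error
$$\xi_k=R(\tau_k,z_k)-\hat x-\sum_{l=1}^kD_zR(\tau_{l-1},z_{l-1})\,(z_l-z_{l-1}).$$

Since $R$ is invariant under shifts of $z$ along $\mathbf 1$, we may replace $z_k-z_{k-1}$ by $\zeta_k=\frac{\sqrt n}T(v_k-p_1\mathbf 1)$. These vectors are independent, have independent coordinates, and satisfy $|\zeta_k|=\tilde O(n^{-1/4})$. We have $Tb_i/n=\hat x_i+O(n^{-1/4})$. So (13) gives
$$E\zeta_{k,i}=\tilde O(n^{-9/20}),\qquad \mathrm{Var}\,\zeta_{k,i}=\frac{n\,\mathrm{Var}_{P_i}(g)}{T^2b_i}=\frac{1+\tilde O(\kappa)}{T\hat x_i},$$
and hence
$$E\zeta_{k,i}\zeta_{k,j}=\frac{1_{\{i=j\}}}{T\hat x_i}+\tilde O(n^{-9/10}). \tag{15}$$
Taylor's formula and (14) yield
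$$\xi_k-\xi_{k-1}=\frac12\sum_{i,j}\partial_i\partial_jR(\tau_{k-1},z_{k-1})\Big(\zeta_{k,i}\zeta_{k,j}-\frac{1_{\{i=j\}}}{T\hat x_i}\Big)+\tilde O\Big(|\zeta_k|^3+\frac{|\zeta_k|}T+\frac1{T^2}\Big).$$

We sum over $k$ and bound three contributions.

- As $E|\zeta_k|^2=\tilde O(1/T)$, the expected absolute remainders add up to $\tilde O(n^{-1/4})$.
- By (15), the conditional means of the main terms add up to $\tilde O(Tn^{-9/10})=\tilde O(n^{-3/20})$ in absolute value.
- The centered main terms are martingale differences with total variance $\tilde O(TE|\zeta_1|^4)=\tilde O(n^{-1/2})$.

Doob's inequality now gives $E\max_k|\xi_k|=\tilde O(n^{-3/20})$. By Markov's inequality, $\max_k|\xi_k|\le\delta^2/2$ except with probability $\tilde O(n^{-3/20})$.

On this event, Lemma 3(i) and induction on $k$ show that the rates are never switched off and that
$$y_k=\delta\hat x+(1-\delta)\big(R(\tau_k,z_k)-\xi_k\big).$$
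Indeed, each coordinate of the right-hand side is at least $\delta^2-\delta^2/2$. Taking $k=T$ proves the lemma. ■

**Lemma 7** *Fix regular noise. Let the state and the expected payoffs depend on $n$, with the state converging to $x\in\Delta^\circ(A)$ and $\pi$ converging in $\mathbb R^K$.*

*(i) If $\sqrt n(\pi_i-\pi_j)\to h_i-h_j$ for all $i,j$, then $F_{IH}-\mathrm{best}\big(c(x)+\sqrt I\,h+W_n\big)\to0$ in probability.*

*(ii) If $K=2$ and $\sqrt n\,|\pi_1-\pi_2|\to\infty$, then $F_{IH}$ chooses the efficient action with probability tending to one.*

**Proof.** We have $\hat x\to x$ in probability. With probability tending to one, Step 2 is reached and $\mathcal E$ occurs.

We first show that on $\mathcal E$ the largest sensitivity converges uniformly to $\sqrt I$. Let $\psi$ be a candidate. By (1), the function $\psi/\mathrm{sd}(\psi)$ has variance $1+\tilde O(\kappa)$ under $P_1$, and the mean of its derivative under $P_1$ is within $\tilde O(\kappa)$ of the sensitivity. By (10) and the Cauchy–Schwarz inequality, the sensitivity is at most $\sqrt I+o(1)$.

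Conversely, let $\theta=\lim\pi_1$ and $0<\epsilon<\sqrt I/2$. Our fixed sequence of functions is dense in $L^2$ of the law of $\theta+Z$. Approximating $\ell(\cdot-\theta)$ and using (10), we find a member $\psi$ with positive variance and
$$E\psi'(\theta+Z)>(\sqrt I-\epsilon)\sqrt{\mathrm{Var}\,\psi(\theta+Z)}.$$
On $\mathcal E$, the distribution $\hat P_1$ converges uniformly to the law of $\theta+Z$. So for large $n$ this $\psi$ is a candidate with sensitivity above $\sqrt I-2\epsilon$, which proves the claim.

Since $\|P_i-P_1\|\le\sqrt I\,|\pi_i-\pi_1|$, it follows for large $n$ that
$$\text{the pilot passes on $\mathcal E$ if }\max_i|\pi_i-\pi_1|\le\kappa/\sqrt I. \tag{16}$$

Now condition on the actions and on a passing pilot in $\mathcal E$. By (9), $p'=\sqrt I+o(1)$ uniformly between the smallest and the largest $\pi_i$. Thus
$$p_i-p_j=(\sqrt I+o(1))(\pi_i-\pi_j). \tag{17}$$
Moreover, by (10) and (13),
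$$E\Big(g(\pi_i+Z)-p_i-\frac{\ell(Z)}{\sqrt I}\Big)^2=\mathrm{Var}_{P_i}(g)-\frac{2p'(\pi_i)}{\sqrt I}+1\to0. \tag{18}$$
The final value of $z$ is
$$z_{T,i}=\sqrt{1+\delta}\,c_i(\hat x)+\sqrt n\,p_i+\frac{\sqrt n}{Tb_i}\sum_l\big(g(u_l)-p_i\big),$$
where $l$ runs over the $Tb_i$ observations in the batches of action $i$. By (18), replacing each summand by $\ell(u_l-\pi_i)/\sqrt I$ causes an error that tends to zero in probability. The batches omit at most $r+T=o(n)$ observations of action $i$, and $Tb_i/n\to x_i$ in probability. Hence, on the event that $\mathcal E$ occurs and the pilot passes,
$$z_T=c(x)+\sqrt n\,p+W_n+o_P(1). \tag{19}$$

In case (i) this event has probability tending to one, by (16). By (17), $z_T$ equals $c(x)+\sqrt Ih+W_n+o_P(1)$ up to a multiple of $\mathbf 1$. The limit law has no ties. As $\delta\to0$, we have $Q(z/\sqrt\delta,\hat x)-\mathrm{best}(z)\to0$, uniformly over $\hat x$ near $x$ and over $z$ whose two largest coordinates differ by at least a fixed positive amount. Tracking is used with probability $1-\delta$, so Lemma 6 proves (i).

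In case (ii) let $d=|\pi_1-\pi_2|$. By (17), (19) and Lemma 6, the probability that tracking is used and selects the worse action tends to zero. For those $n$ with $d\le\kappa/\sqrt I$, iterated proportional imitation is used with vanishing probability, by (16). For the other $n$ we use $\chi'\ge1/(8\lambda)$ on $[-\lambda,\lambda]$. It shows that the expected values of $\chi$ differ by at least $\min\{d,1\}/(16\lambda)$ when $n$ is large. As $\sqrt n\,\kappa/\lambda\to\infty$, Lemma 2 completes the proof. ■

**Proof.** (of Theorem 5) The limit for $F_{IH}$ follows from Lemma 7(i), and that for $F_{BA}$ from the central limit theorem.

For $F_{IB}$, first let $h=0$. Payoffs are then independent of actions and almost surely distinct. The action with the highest payoff has distribution $x$ and is independent of the payoffs and the other actions. Removing this observation changes $W_n$ by at most a constant times $\max_l|\ell(u_l-\theta)|/\sqrt n$. This tends to zero in probability, because $\ell(Z)$ is square integrable. So $(F_{IB},W_n)$ converges in law to $(Y,W)$, with $Y$ independent of $W$ and $EY=x$. Now apply (12) and $EL_h(W)=1$. ■

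### 4.2 Two Actions

Let $K=2$, let $d=|\pi_1-\pi_2|$, and let $x_*$ be the share of an efficient action. Define
$$EIP^*(x)=\alpha d\,\Big[\Phi\Big(\Phi^{-1}(x_*)+d\sqrt{nI\,x_1x_2}\Big)-x_*\Big].$$
The next result shows that 'imitate with handicaps' dominates all idiosyncratic improving rules at once, up to a factor that tends to one. It places no lower bound on the payoff difference.

**Theorem 8** *Let $K=2$, let the noise be regular, and let $\epsilon>0$ and $M>0$. There is $N_0$ such that for all $N\ge N_0$, all $\pi\in[-M,M]^2$, all states with $x_1,x_2\ge\epsilon$, and every idiosyncratic improving rule $G$ with sample size $N$,*
$$EIP(G,x)\le(1+\epsilon)\,EIP^*(x)\qquad\text{and}\qquad EIP(F_{IH},x)\ge(1-\epsilon)\,EIP^*(x).$$

The upper bound uses only the following consequence of being improving, which holds for any $K$.

**Lemma 9** *If $G$ is idiosyncratic improving, the noise has a density and $\pi=\theta\mathbf 1$, then $q(G,x)=x$.*

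**Proof.** At $\pi=\theta\mathbf 1+se_i$ we have $s\,(q_i(G,x)-x_i)\ge0$ for both signs of $s$. Translation is continuous in $L^1$, so $q$ is continuous in $s$. ■

**Proof.** (of Theorem 8) The case $d=0$ is trivial. If the theorem were false, one inequality would fail along a sequence of payoffs, states and rules with $n\to\infty$. Passing to a subsequence, assume that payoffs and states converge, that the same action is always efficient, and that $H_n=\sqrt n\,d\to H\in[0,\infty]$. Lemma 7 is symmetric in the actions, so we may call the efficient action $1$. We suppress the dependence of $\pi$ and $x$ on $n$.

If $H=\infty$, then $EIP^*(x)=(1+o(1))\,\alpha d\,x_2$. No rule gains more than $\alpha d\,x_2$, and $F_{IH}$ gains $(1+o(1))\,\alpha d\,x_2$ by Lemma 7(ii). So both inequalities eventually hold.

Let $H<\infty$. Put
$$\gamma=\sqrt{Ix_1x_2},\qquad \nu_0=\Phi^{-1}(x_1),\qquad U_n=\sqrt{x_1x_2}\,(W_{n,1}-W_{n,2}).$$
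Consider the path of expected payoffs
$$\pi(s)=(x\cdot\pi)\mathbf 1+\frac s{\sqrt n}(x_2,-x_1),\qquad0\le s\le H_n,$$
which ends at $\pi$. Let $\beta(s)=q_1(G,x)$ at $\pi(s)$. By Lemma 9, $\beta(0)=x_1$. Since $f'$ is integrable, the density of the sample is continuously differentiable in $s$ as an element of $L^1$. Differentiating gives
$$\beta'(s)=\gamma\,E[G_1U_n], \tag{20}$$
where $U_n$ and the expectation are evaluated at $\pi(s)$.

The law of $U_n$ does not depend on $s$, has variance one, and converges to that of a standard normal variable $U$. Hence
$$\omega_n=\sup_{\nu\in\mathbb R}\big|E(U_n+\nu)^+-E(U+\nu)^+\big|\to0.$$
Where $0<\beta<1$, put $\nu=\Phi^{-1}(\beta)$. Using $0\le G_1\le1$ and $E(U+\nu)^+=\nu\Phi(\nu)+\Phi'(\nu)$, we obtain
$$E[G_1U_n]\le E(U_n+\nu)^+-\nu\beta\le\Phi'(\nu)+\omega_n.$$
By (20), $\nu'\le\gamma\big(1+\omega_n/\Phi'(\nu)\big)$.

Fix a compact interval that contains $[\nu_0-1,\nu_0+\gamma H_n+1]$ for all $n$, and let $C$ bound $1/\Phi'$ on it. For large $n$ the line $s\mapsto\nu_0+\gamma(1+C\omega_n)s$ stays in the interior of this interval. The function $\nu$ starts on the line and cannot rise above it. Therefore
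$$\beta(H_n)\le\Phi(\nu_0+\gamma H_n)+o(H_n). \tag{21}$$

Now take $G=F_{IH}$, which is idiosyncratic improving by Theorem 4. The handicaps satisfy $\sqrt{x_1x_2}\,(c_1-c_2)=\nu_0$. Along any convergent sequence $s_n\in[0,H_n]$, Lemma 7(i) shows that $G_1-1_{\{U_n>-\nu_0-\gamma s_n\}}\to0$ in probability at $\pi(s_n)$. As $EU_n^2=1$, (20) gives
$$\beta'(s)=\gamma\,\Phi'(\nu_0+\gamma s)+o(1),$$
uniformly on $[0,H_n]$. Integrating shows that (21) holds with equality for $F_{IH}$.

Finally, $\Phi(\nu_0+\gamma H_n)-x_1$ is at least a positive constant times $H_n$. Since $EIP(G,x)=\alpha d\,(\beta(H_n)-x_1)$, both inequalities eventually hold. This is a contradiction. ■

**Remark 1** *No sequence of rules with property (ii) of Theorem 4 can dominate all idiosyncratic improving rules, up to a factor tending to one, uniformly over all interior states.*

**Proof.** Take regular noise, $\pi_1>\pi_2$ and $\epsilon\in(0,1)$. Replace $P_1$ by $(1-\epsilon)P_1+\epsilon P'$, where $P'$ is a translate so far to the left that action 1 becomes inefficient. For large $N$ the rule satisfies $q_1\le x_1$ in the new bandit. So at $x_1=0$ we have $q_1=0$, and the derivative of $q_1$ in $x_1$ is at most one.

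This derivative is the sum over $l$ of the probability of choosing action 1 when it appears only in position $l$. It is at least $1-\epsilon$ times the corresponding derivative in the original bandit. In the original bandit, therefore,
$$\lim_{x_1\to0}\frac{EIP}{\alpha d\,x_1}\le\frac{\epsilon}{1-\epsilon}$$
for large $N$. For 'imitate the best' applied to the first two observations, this limit is a positive number that does not depend on $N$. ■

### 4.3 More than Two Actions

Fix regular noise, $\theta$ and an interior state $x$, and write $c=c(x)$. Under (11) let
$$V_n(G,h)=\frac{\sqrt n}\alpha EIP(G,x)=h\cdot\big(q(G,x)-x\big).$$
By Theorem 5, $V_n(F_{IH},h)$ converges to $V(h)=h\cdot\big(Q(c+\sqrt Ih,x)-x\big)$.

**Theorem 10** *Let $K\ge3$.*

*(i) If $G_N$ are idiosyncratic improving rules with $\liminf V_n(G_N,h)\ge V(h)$ for all $h$, then $V_n(G_N,h)\to V(h)$ for all $h$.*

*(ii) There are idiosyncratic improving rules $G_N$ and a vector $h$ with $\liminf V_n(G_N,h)>V(h)$.*

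*Hence 'imitate with handicaps' is asymptotically undominated, and no sequence of idiosyncratic improving rules is asymptotically at least as good as every other one at every $h$.*

**Proof.** (i) Every subsequence has a further subsequence along which $(G_N,W_n)$ converges in law, under $h=0$, to some $(Y,W)$ with $Y\in\Delta(A)$. By Lemma 9, $EY=x$. By (12), $q(G_N,x)\to E[YL_h(W)]$ for every $h$. Let $Y^*=\mathrm{best}(c+W)$. Then $EY^*=x$, and $Q(c+\sqrt Ih,x)=E[Y^*L_h(W)]$, because $L_h$ is the density of $W+\sqrt Ih$ relative to $W$.

The hypothesis at $h=se_i$, $s>0$, gives $E[(Y_i-Y_i^*)L_{se_i}(W)]\ge0$. This expression vanishes at $s=0$, so differentiating there yields $E[Y_iW_i]\ge E[Y_i^*W_i]$. Summing over $i$ and adding $c\cdot x$ gives
$$E[Y\cdot(c+W)]\ge E\max_i(c_i+W_i).$$
The maximizer is almost surely unique. Hence $Y=Y^*$ almost surely, which proves (i).

(ii) Let $G_N$ be iterated proportional imitation restricted to the actions other than 2, with the fixed score $u/(2+2|u|)$. It is idiosyncratic improving by Lemma 1, and $q_2(G_N,x)=x_2$. Take $h=(s,0,-M,..,-M)$ with $s,M>0$. For $j\ge3$, $\sqrt n(p_1-p_j)$ converges to a fixed positive multiple of $s+M$. Lemma 2 then gives $\limsup q_j(G_N,x)\le(2/x_1)e^{-CM}$, where $C>0$ does not depend on $s$ or $M$. So
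$$\liminf\;h\cdot q(G_N,x)\ge s(1-x_2)-\frac{2K}{x_1}(s+M)e^{-CM}.$$
On the other hand,
$$h\cdot Q(c+\sqrt Ih,x)\le s\,\Pr\big(c_1+\sqrt I\,s+W_1>c_2+W_2\big).$$
At $s=0$ the last probability is below $1-x_2$. Indeed, $c_2+W_2$ exceeds all other coordinates with probability $x_2$, and it exceeds the first one with strictly larger probability since $K\ge3$. Choose $s$ small and then $M$ large. ■

### 4.4 Bounded Payoffs

A rule is *(strictly) improving on $[0,1]$* if it is (strictly) payoff increasing in every bandit with payoffs in $[0,1]$, idiosyncratic or not. This is the requirement used in [8], [15] and [16]. To meet it we modify 'imitate with handicaps' as follows. Use $\chi(u)=u-\frac12$. Let the pilot pass exactly when the standard deviation $\hat\sigma$ of $\hat P_1$ is at least $\delta$, and then use $g(u)=u/\hat\sigma$.

**Proposition 11** *The modified rule $\tilde F$ is strictly improving on $[0,1]$ for every $N$. Let $x$ be interior and let $\pi$ be given by (11), where $\theta+Z$ has support in $(0,1)$ and variance $\sigma^2>0$. Then*
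$$q(\tilde F,x)\to Q\big(c(x)+h/\sigma,\,x\big).$$
*If $K=2$ and $H=h_1-h_2>0$, any rules $G_N$ that are improving on $[0,1]$ satisfy*
$$\limsup q_1(G_N,x)\le\Phi\Big(\Phi^{-1}(x_1)+\frac H\sigma\sqrt{x_1x_2}\Big)=\lim q_1(\tilde F,x).$$

**Proof.** All scores are increasing affine functions. By Lemma 1, each flow from $j$ to $i$ is a nonnegative multiple of $\pi_i-\pi_j$, and the multiple is positive under iterated proportional imitation. So $\tilde F$ is strictly improving on $[0,1]$.

On $\mathcal E$ we have $\hat\sigma=\sigma+O(\kappa)$. For large $n$ the pilot then passes and (13) holds. The proof of Lemma 6 uses nothing else about $g$ except the bound $|g|\le\lambda^2$ on the payoffs that occur, so it applies. Up to a multiple of $\mathbf 1$, $z_T$ converges in law to $c(x)+h/\sigma+W$. This gives the limit of $q(\tilde F,x)$.

For the upper bound take $H'>H$. Reweight the noise of actions 1 and 2 by the densities
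$$1-\frac{H'x_2Z}{\sigma^2\sqrt n}\qquad\text{and}\qquad1+\frac{H'x_1Z}{\sigma^2\sqrt n},$$
respectively. For large $n$ this defines a bandit on $[0,1]$ in which action 2 is better by $(H'-H)/\sqrt n$. There $q_1(G_N,x)\le x_1$.

Let $b=H'\sqrt{x_1x_2}/\sigma$. By Taylor expansion and the central limit theorem, the log likelihood ratio of the original sample to the reweighted one is asymptotically normal with variance $b^2$. Its limiting mean is $b^2/2$ in the original bandit and $-b^2/2$ in the reweighted one. The Neyman–Pearson lemma gives $\limsup q_1(G_N,x)\le\Phi(\Phi^{-1}(x_1)+b)$ in the original bandit. Let $H'\downarrow H$. ■

## 5 Discussion

The two rules in [14] present a choice between never losing under idiosyncratic noise and using large samples well under general noise. Theorem 4 shows that one rule can do both. By Theorem 8, with two actions and away from the boundary, neither the second requirement nor ignorance of the noise reduces the asymptotic speed.

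Two other costs remain. Demanding improvement in all bounded bandits at every sample size replaces $I$ by $1/\sigma^2$ (Proposition 11). For bounded regular noise this multiplies the required sample size by $\sigma^2I>1$. And a rule that eventually learns under general noise must be slow to spread a very rare action (Remark 1).

'Imitate with handicaps' is a benchmark rather than a rule of thumb. It randomizes, and the value of $n_0$ given by our estimates is very large. Its improving property is exact, but its optimality is asymptotic and is proved only for regular noise. We leave open the optimal speed of idiosyncratic improving rules when the Fisher information is infinite, as it is for atomic noise.

The limit of the rule is nevertheless simple. Under normal noise it imitates the best average after adding handicaps, chosen so that each action keeps its share when all actions are equally good. With two actions the handicap favors the more popular one. The requirement that average payoffs never fall thus determines how much weight the fastest rule gives to popularity.
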